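\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{apalike}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Concerning the Exact Order of Differentiability\\ of Vector Quantization Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy function of a vector quantization algorithm is the integral of a non-smooth function against the data distribution. We determine how many derivatives it has, for every rule whose neighborhood function depends on the ranking of the distances, and every compactly supported distribution in $\R^d$. For prototypes in general position, the energy has exactly $\gamma$ more Sobolev derivatives than the distribution, where $\gamma=(d+3)/2$ for the K-means and the Neural-Gas, and $\gamma=(d+1)/2$ for Self-Organizing Maps and recruiting rules. The gain also holds pointwise. For any square integrable density, however discontinuous, the energy has a Taylor expansion of order $\gamma$ at almost every configuration, and this order is optimal. For bounded densities, the K-means energy has a Hessian outside a set of codimension $d-1$, which is again optimal. Finally, if all configurations of four or more distinct prototypes are allowed, the Sobolev exponent of the K-means energy saturates at $(d+5)/2$. The Neural-Gas escapes this saturation exactly when its weights are a polynomial of degree at most two in the rank.
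\end{abstract}

\section*{Keywords}
Vector Quantization, K-means, Self-Organizing Maps, Neural-Gas, energy function, Sobolev space, correlation dimension

\section{Introduction}

A vector quantizer represents a distribution $P$ on $\R^d$ by prototypes $w=(w_1,\dots,w_n)$. When a datum $v$ is drawn, the prototype $w_p$ moves in proportion to $\psi_p(w,v)(v-w_p)$, and the associated energy function is
\begin{equation}\label{energy}
E_P(w)=\frac12\int\sum_{p=1}^n\psi_p(w,v)\,|v-w_p|^2\,dP(v).
\end{equation}
Lepetz, N\'emoz-Gaillard and Aupetit \cite{LNA} singled out the rules in which $\psi_p$ depends only on the ranking of the distances $|v-w_l|$. These include the K-means \cite{MacQueen}, the Self-Organizing Map (SOM) \cite{Kohonen} and the Neural-Gas \cite{MBS}. They asked whether $E_P$ is differentiable when the density is discontinuous. Here we ask \emph{how many} derivatives it has.

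On one hand, the results we know in quantization theory stop at the second derivative. At distinct prototypes, the K-means energy is differentiable when the Vorono\"\i\ boundaries carry no mass \cite{GL}.\footnote{The example in section 4.2 of \cite{LNA} does not contradict this. In its notation, only one branch occurs for small variations when $\lambda>0$, and the two linear terms agree when $\lambda=0$ because $w_1^2=w_2^2$. What fails there is the second derivative. We use the framework of that paper but none of its results.} It is twice differentiable for continuous or smooth densities \cite{Pollard,FP,Liu09}, and for bounded densities with an integrable gradient \cite{GKL}. Being semiconcave, it also has a second order expansion almost everywhere, by Alexandrov's theorem. The SOM energy is $C^1$ for continuous densities \cite{Rynk}. In the reverse direction, the K-means energy determines $P$ \cite{LP}.

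On the other hand, integration over hyperplanes is known to be more smoothing in higher dimension. The Radon transform gains $(d-1)/2$ Sobolev derivatives \cite{Natterer}, with pointwise consequences studied in \cite{Falconer,OS}. The Fourier transform of a convex body has a matching average decay \cite{BHI}. These facts account for the case $n=2$, and for rigid motions of a fixed cell. With more prototypes, the cells change shape and their faces meet. Moreover, the Sobolev embedding in the space of configurations gives pointwise information only beyond $nd/2$ derivatives.

In this paper, we show that the whole gain survives for every $n$ and every rule, that nothing more is gained, and that the gain is pointwise as soon as there are more than $d/2$ derivatives. The main tool is a maximal inequality in which the $nd$ parameters of the prototypes cost no more than the $d$ parameters of one hyperplane.

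Section 2 gives the framework, and section 3 defines regular configurations and the order of differentiability. Section 4 contains the main theorems, their proofs, and examples showing that they are sharp. In section 5, we apply them to existing rules and treat the degenerate configurations of the K-means and the Neural-Gas. Section 6 concludes.

\section{Framework}

Throughout, $d\ge2$, $n\ge2$, and $P$ is a compactly supported probability measure on $\R^d$. The prototypes range over all of $\R^d$, and $\Omega\subset\R^{nd}$ is the set of configurations of pairwise distinct prototypes. We put $t_p=|v-w_p|^2$ and call the hyperplanes $\{v:t_p=t_q\}$ \emph{bisectors}. Following \cite{LNA}, a \emph{rule} is a family of real functions
\[
\psi_p=\phi_p\bigl(\{H(t_l-t_m)\}_{lm}\bigr),
\]
where $H$ is the Heaviside function. Thus $E_P=\int F(t)\,dP$ with $F(t)=\frac12\sum_p\psi_pt_p$.

The function $F$ is a linear form on each of the $n!$ open cones defined by a strict ordering of the $t_p$. We call these cones \emph{rankings}. Two rankings which differ by the exchange of consecutive indices $p,q$ share a \emph{wall}, on which $t_p=t_q$ is the only tie. The difference $J$ of their linear forms is the \emph{jump} at this wall. We exclude the trivial rules, whose jumps all vanish.

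A rule is \emph{continuous} if each jump is a multiple of the corresponding $t_p-t_q$. Then $F$ extends continuously to the ties, and we give it these values there. (The values at ties matter only when $P$ charges a bisector, which happens for a null set of $w$.) We set
\[
\kappa=\begin{cases}1&\text{for a continuous rule,}\\0&\text{otherwise,}\end{cases}
\qquad\qquad \gamma=\frac{d+1}{2}+\kappa .
\]

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $A\lesssim B$ for $A\le CB$ with a constant $C$. For real $s$, the Sobolev space $W^s$ is defined by $\int\langle\xi\rangle^{2s}|\hat f(\xi)|^2d\xi<\infty$. For $0<a<d$, the Fourier formula for Riesz energies \cite[chapter 3]{Mattila} gives
\begin{equation}\label{riesz}
P\in W^{(a-d)/2}\iff I_a(P):=\iint|v-v'|^{-a}\,dP(v)\,dP(v')<\infty .
\end{equation}

\section{Regular configurations and order of differentiability}

\subsection{The set of regular configurations $\Omega_0$}\label{regular}

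A configuration is \emph{regular} if the following holds for every forest with vertices in $\{1,\dots,n\}$.
\begin{itemize}
\item If the forest has at most $d$ edges $pq$, the vectors $w_p-w_q$ are linearly independent.
\item If it has $d+1$ edges, the affine functions $v\mapsto t_p-t_q$ are linearly independent, and hence have no common zero.
\end{itemize}
Each condition says that a polynomial in $w$ does not vanish. This polynomial is not identically zero, since the bisectors along a forest can be prescribed freely: place each root generically and reflect along the edges. So the set $\Omega_0\subset\Omega$ of regular configurations is open, has full measure, and is invariant under similarities. For $n=2$ it equals $\Omega$.

We say that $v$ is \emph{active} for $w\in\Omega$ if $t(w,v)$ lies on a wall whose jump satisfies $J(t(w,v))\ne0$ when $\kappa=0$, or $J\not\equiv0$ when $\kappa=1$. We shall use the following property.

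\medskip\noindent
\emph{Given a point $v_0$, a neighborhood $U$ of it and a unit vector $\theta_0$, there is $w\in\Omega_0\cap U^n$ for which $v_0$ is active and the bisector through $v_0$ is normal to $\theta_0$.}
\medskip

Indeed, a linear form which vanishes on a wall is a multiple of $t_p-t_q$, so some $t\in(0,\infty)^n$ meets the requirement. Place distinct prototypes at distances $\sqrt{t_p}$ from a point $v$. Perturb them into $\Omega_0$, project $v$ on the perturbed bisector, and apply a similarity.

\subsection{Definition of the order of differentiability}

\textbf{Definition:} let $s>0$. A function $f$ is \emph{differentiable of order $s$} at $w$ if there is a polynomial $Q$ of degree at most $s$ such that
\[
\sup_{|\zeta|\le r}|f(w+\zeta)-Q(\zeta)|=o(r^s)\qquad(r\to0).
\]

This is differentiability in the sense of Peano. Order $1$ is ordinary differentiability, and each order implies the lower ones.

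\section{The energy function gains exactly $\gamma$ derivatives}

\textbf{Theorem 1:} \emph{for every rule and every $s>0$,}
\[
E_P\in W^s_{\loc}(\Omega_0)\iff P\in W^{s-\gamma}(\R^d).
\]

\medskip\noindent
\textbf{Theorem 2:} \emph{let $P\in W^{s-\gamma}$ with $s>d/2$. Then $E_P$ is differentiable of order $s$ at almost every configuration. For $0<\tau<s$, the regular configurations at which it is not differentiable of order $\tau$ form a set of Hausdorff codimension at least $2(s-\tau)$.}

\medskip
Both theorems apply with $s=\gamma$ to every square integrable density.

\subsection{Proof of the theorems}

We first reduce the integrand to orthants (Proposition 1). We then bound the variations of the energy produced by one frequency band of $P$ (Proposition 2). The converse implication is obtained by isolating one bisector (Proposition 3).

\subsubsection{Local form of the integrand}

A \emph{kernel} is a function $g(w,v)$ which vanishes for $|v-w_1|$ large and which, for each ranking, agrees with a smooth function of $(w,v)\in\R^{nd}\times\R^d$ wherever $t(w,v)$ lies in that ranking.

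\medskip\noindent
\textbf{Proposition 1:} \emph{for $w$ near $u\in\Omega_0$ and $v$ off the bisectors, a kernel is a finite sum of terms}
\begin{equation}\label{orthant}
g_w(x)=a(w,x)\prod_{j=1}^kH(x_j),\qquad x=x(w,v)=L(w)v+b(w)\in\R^d,
\end{equation}
\emph{where $0\le k\le d$, the functions $a,L,b$ are smooth, $L$ is invertible, and $a$ has compact support in $x$.}

\medskip\noindent
\textit{Proof}: Fix $v_0$. Near $(u,v_0)$, each ranking which occurs is defined by the inequalities $t_q-t_p>0$ for those consecutive indices $p,q$ which are tied at $(u,v_0)$. These pairs form a forest whose bisectors contain $v_0$. By regularity there are $k\le d$ of them, and their normals are independent. Take the functions $t_q-t_p$ as $x_1,\dots,x_k$ and complete them to affine coordinates. A partition of unity in $v$ ends the proof. \eop

\subsubsection{Variations of the energy at a given frequency}

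Let $R\in\{1,2,4,\dots\}$. A function $f\in L^2(\R^d)$ has \emph{frequency $R$} if $\hat f$ is supported in $R/2\le|\xi|\le2R$, or in $|\xi|\le2$ when $R=1$. We put $Tf(w)=\int g(w,v)f(v)\,dv$.

\medskip\noindent
\textbf{Proposition 2:} \emph{let $g$ be a kernel which is invariant under simultaneous isometries of $w$ and $v$, and continuous if $\kappa=1$. Let $K\subset\Omega_0$ be compact. There is $r_0>0$ such that, for $m\ge0$, $0\le r\le r_0$ and $f$ of frequency $R$,}
\begin{equation}\label{max}
\Bigl\|\sup_{|\zeta|\le r}|\nabla^mTf(\cdot+\zeta)|\Bigr\|_{L^2(K)}
\le C_m\,R^{m-\gamma}(1+rR)^{d/2}\,\|f\|_2 .
\end{equation}

\noindent
\textit{Proof}: (i) \emph{Averaging over isometries.} Let $Mv=Oy'$ with $O$ orthogonal and $y'=v+y$, and let $dM=dO\,dy$, where $dO$ is the Haar probability measure. Invariance gives $Tf(Mw)=T(f\circ M)(w)$. The union $K'$ of the sets $M^{-1}K$ with $|y|\le1$ is a compact subset of $\Omega_0$. For each such $M$ and each $\Phi\ge0$, we have $\int_K\Phi\le\int_{K'}\Phi(Mu)\,du$. Put $\rho=r+1/R$. It is therefore enough to prove, uniformly in $u\in K'$,
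\begin{equation}\label{avg}
\int\sup_{|\zeta|\le r}|\nabla^mT(f\circ M)(u+\zeta)|^2\,dM
\lesssim R^{2m-2\kappa-1}\rho^{\,d}\,\|f\|_2^2 .
\end{equation}
We prove this for all kernels, invariant or not.

(ii) \emph{Reduction to $\kappa=m=0$.} If $\kappa=1$ and $R>1$, write $f=\operatorname{div}X$ with $X=\nabla\Delta^{-1}f$. The field $X$ has frequency $R$ and $\|X\|_2\lesssim\|f\|_2/R$. Since $g$ is Lipschitz in $v$, an integration by parts replaces $g$ by the kernels $\partial g/\partial v_i$, and $f\circ M$ by bounded combinations of the $X_j\circ M$. For $R=1$ the value of $\kappa$ is irrelevant. So we may take $\kappa=0$.

By Proposition 1 and compactness, we may assume for small $r_0$ that $g$ is a single term (\ref{orthant}) on the ball $|w-u|\le r_0$. With $x$ as integration variable, the derivatives in $w$ fall only on smooth factors and on $f\circ M$. They produce terms of the same form in which $f$ is replaced by its derivatives of order at most $m$, whose norms are $\lesssim R^m\|f\|_2$. So we may take $m=0$.

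(iii) \emph{Decomposition of the orthant.} The distribution $\partial^\alpha(x^\beta g_w)$ is a finite measure whenever $\alpha_j\le\beta_j+1$ for all $j$. Hence
\[
|\partial^\beta\hat g_w(\eta)|\lesssim\prod_j\langle\eta_j\rangle^{-1-\beta_j}.
\]
A smooth dyadic partition of unity in each $\eta_j$ gives $g_w=\sum_Ng_w^N$ in $L^2$, with $N\in\{1,2,4,\dots\}^d$. The spectrum of $g_w^N$ lies in $\{|\eta_j|\le2N_j\text{ for all }j\}$, and Fourier inversion gives, for every $A$,
\begin{equation}\label{packet}
|g_w^N(x)|\le C_A\prod_j\langle N_jx_j\rangle^{-A}.
\end{equation}
Let $T^N$ be the operator with kernel $g_w^N(x(w,v))$. Comparing spectra shows that $T^N(f\circ M)=0$ unless $\max_jN_j\gtrsim R$.

(iv) \emph{A bound independent of $\zeta$.} Let $|w-u|\le r$. If $\xi=L(w)^{\top}\eta$ and $|\xi|\le2R$, then $L(u)^{-\top}\xi=\eta+O(rR)$. So the only frequencies of $f\circ M$ seen by $T^N$ at $w$ lie in the box
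\[
B=\bigl\{\xi:\ |(L(u)^{-\top}\xi)_j|\le C(N_j+rR)\text{ for all }j\bigr\}.
\]
Let $\Pi$ be the Fourier projection on $B$, and put
\[
\delta_j=r+1/N_j,\qquad \omega(v)=\prod_j\langle x_j(u,v)/\delta_j\rangle^{-2}.
\]
For $x=x(w,v)$ we have $x(u,v)=x+O(r\langle x\rangle)$, whence $1/\omega(v)\lesssim\prod_j\langle N_jx_j\rangle^{2d}$. By (\ref{packet}), $\int|g_w^N|^2\omega^{-1}dv\lesssim\prod_jN_j^{-1}$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{cs}
\sup_{|w-u|\le r}|T^N(f\circ M)(w)|^2\lesssim\prod_jN_j^{-1}\int|\Pi(f\circ M)|^2\,\omega\,dv .
\end{equation}

(v) \emph{Integration in $M$.} Since $\Pi$ commutes with translations, integrating the last integral in $y$ gives $\|\omega\|_1\|\Pi(f\circ O)\|_2^2$, and $\|\omega\|_1\lesssim\prod_j\delta_j$. The box $B$ is convex and contains $0$. So the proportion of a centered sphere lying in $B$ is at most the proportion of the corresponding ball lying in $B$. Therefore
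\[
\int\|\Pi(f\circ O)\|_2^2\,dO\lesssim\|f\|_2^2\prod_j\min(1,\,r+N_j/R),
\]
a bound which is trivial for $R=1$. For every $j$,
\[
\delta_j\min(1,\,r+N_j/R)\le r+\frac{r+N_j/R}{N_j}\le2\rho .
\]
The integral of (\ref{cs}) in $M$ is thus $\lesssim\rho^d\|f\|_2^2\prod_jN_j^{-1}$. Finally, the sum of $\prod_jN_j^{-1/2}$ over the $N$ with $\max_jN_j\gtrsim R$ is $\lesssim R^{-1/2}$. Minkowski's inequality gives (\ref{avg}). \eop

\subsubsection{From the energy back to the distribution}

\textbf{Proposition 3:} \emph{let $s>0$, and let $U$ be an open set containing the support of $P$. If $E_P\in W^s_{\loc}(\Omega_0\cap U^n)$, then $P\in W^{s-\gamma}$.}

\medskip\noindent
\textit{Proof}: We use microlocal elliptic regularity \cite[section 18.1]{Hormander}, as is done in tomography \cite{Quinto}. It states the following. Suppose that for each $v_0$ in the support of $P$ and each direction $\theta_0$, there is a pseudodifferential operator $A$ of order $\mu$, elliptic at $(v_0,\theta_0)$, with $AP\in W^\sigma$. Then $P\in W^{\sigma+\mu}$.

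Given $(v_0,\theta_0)$, take $u\in\Omega_0\cap U^n$ as in section \ref{regular}, the tie being $t_p=t_q$. Near $u$ we use the coordinates $(\theta,b,z)$, where $\{\theta\cdot v=b\}$ is the bisector of $w_p$ and $w_q$, $|\theta|=1$, and $z=(w_l)_{l\ne q}$. Let $\beta\ge0$ be a smooth function with small support, positive at $u$. Put
\[
\Psi(\theta,b,v)=\int\beta(w)F(t(w,v))\,dz,\qquad
e(\theta,b)=\int\Psi\,dP=\int\beta E_P\,dz .
\]
If $\hat e$ denotes the Fourier transform in $b$, the hypothesis implies
\begin{equation}\label{ehat}
\iint|\hat e(\theta,\lambda)|^2|\lambda|^{2s}\,d\lambda\,d\theta<\infty .
\end{equation}

We claim that $\Psi$ is smooth up to the boundary on each side of $\{b=\theta\cdot v\}$. By a partition of unity it suffices to work near one point $(w,v)$. An index $l\ne p,q$ with $w_l=v$ takes part in no tie there. For the other $l\ne p,q$, polar coordinates about $v$ make $t_l$ an integration variable. The contribution of a ranking is then $H(\pm(t_p-t_q))$ times an iterated integral of a smooth compactly supported function, whose limits are $t_p$, $t_q$, $\pm\infty$ or other integration variables. Such an integral is smooth. Since $t_p-t_q=\pm2|w_p-w_q|(\theta\cdot v-b)$, the claim follows.

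If $\kappa=1$, then $\Psi$ is continuous. In both cases, near $(u,v_0)$ the function $F$ is a polynomial plus $\pm JH(t_p-t_q)$. As $v_0$ is active, $\partial_b^\kappa\Psi$ has a nonzero jump at $(\theta_0,\theta_0\cdot v_0,v_0)$. Repeated integration by parts on the two half-lines shows that
\[
\varsigma(v,\lambda\theta)=\int\Psi(\theta,\theta\cdot v+y,v)\,e^{-i\lambda y}\,dy\qquad(\lambda\ge1)
\]
is a classical symbol of order $-1-\kappa$. Its leading term is the jump of $\partial_b^\kappa\Psi$ divided by $(i\lambda)^{1+\kappa}$, so it is elliptic at $(v_0,\theta_0)$.

Cut $\varsigma$ off for small $\lambda$ and for $v$ far from the support of $P$. Define $A$ by $\widehat{AP}(\xi)=\int e^{-i\xi\cdot v}\varsigma(v,\xi)\,dP(v)$. For large $\lambda$ we have $\widehat{AP}(\lambda\theta)=\hat e(\theta,\lambda)$. Since $d\xi=\lambda^{d-1}d\lambda\,d\theta$, (\ref{ehat}) gives $AP\in W^{s-(d-1)/2}$. Hence $P\in W^{s-(d-1)/2-1-\kappa}=W^{s-\gamma}$. \eop

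\subsubsection{Last step of the proofs}\label{last}

Let $P\in W^{s-\gamma}$, and let $P=\sum_RP_R$ be its Littlewood--Paley decomposition. Each $P_R$ has frequency $R$, and the numbers $c_R=R^{s-\gamma}\|P_R\|_2$ are square summable. Fix a compact $K\subset\Omega_0$. Take $g=\chi(v-w_1)F(t)$, where $\chi$ is a smooth radial cutoff so wide that $\int g\,dP=E_P$ near $K$.

The partial sums of $\sum_RTP_R(w)$ are the integrals against $P$ of mollifications of $g(w,\cdot)$. By dominated convergence,
\begin{equation}\label{series}
E_P(w)=\sum_RTP_R(w)
\end{equation}
whenever $g(w,\cdot)$ is continuous $P$-almost everywhere. This is the case for almost every $w$. It is the case for every $w$ if $s>d/2$. Indeed, either $\kappa=1$, or (\ref{riesz}) gives $I_a(P)<\infty$ for some $a>d-1$, so that $P$ charges no hyperplane.

\medskip\noindent
\emph{Theorem 1.} Let $\beta$ be smooth and supported in $K$, and let $m>s$. By (\ref{max}) with $r=0$, the part of $\beta\,TP_R$ at frequency $R'$ in $\R^{nd}$ has $L^2$ norm $\lesssim c_RR^{-s}\min(1,(R/R')^m)$. Young's inequality for sequences gives $\beta E_P\in W^s$. The converse is Proposition 3. \eop

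\noindent
\emph{Theorem 2.} We measure smoothness by local polynomial approximation, in the manner of \cite{Dorronsoro}. Let $m=\lfloor s\rfloor$ and
\[
\osc(w,r)=\min_{\deg Q\le m}\ \sup_{|\zeta|\le r}|E_P(w+\zeta)-Q(\zeta)|,
\]
and let $Q_r$ be a minimizer. In (\ref{series}), approximate the terms with $R\le1/r$ by their Taylor polynomials of degree $m$, and the others by $0$. Then (\ref{max}) gives
\[
r^{-s}\|\osc(\cdot,r)\|_{L^2(K)}\lesssim\sum_{R\le1/r}(rR)^{m+1-s}c_R+\sum_{R>1/r}(rR)^{d/2-s}c_R .
\]
Since $d/2<s<m+1$, Young's inequality yields
\begin{equation}\label{osc}
\sum_{r=2^{-j}\le r_0}r^{-2s}\|\osc(\cdot,r)\|^2_{L^2(K)}<\infty .
\end{equation}
Hence $\osc(w,r)=o(r^s)$ for almost every $w$. At such a point, the coefficients of degree $i$ of $Q_r-Q_{r/2}$ are $o(r^{s-i})$. If $s$ is not an integer, summation over dyadic $r$ shows that $Q_r$ converges to a polynomial $Q$, with $Q_r-Q=o(r^s)$ on $|\zeta|\le r$. This is the required expansion.

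If $s$ is an integer, we use the theorem of \cite{CZ}: at almost every point, a function of $W^s_{\loc}$ differs from a polynomial $Q$ of degree at most $s$ by $o(r^s)$ in quadratic mean over the ball of radius $r$. Thus $Q_r-Q$ is $o(r^s)$ in quadratic mean. Being a polynomial of bounded degree, it is $o(r^s)$ uniformly on the ball, and we conclude as before.

Now take a non-integer $\tau'\in(\tau,s)$. Suppose that $\osc(w,r)\le r^{\tau'}$ for all small dyadic $r$. The coefficients of $Q_r$ of degree $i<\tau'$ then converge with error $O(r^{\tau'-i})$, and those of degree $i>\tau'$ are $O(r^{\tau'-i})$. So $E_P$ is differentiable of order $\tau$ at $w$.

If instead $\osc(w,r)>r^{\tau'}$, then $\osc(\cdot,2r)>r^{\tau'}$ on the ball of radius $r$ about $w$. By (\ref{osc}) for a slightly larger compact set, such points of $K$ are covered by $O(r^{-nd+2(s-\tau')})$ balls of radius $2r$. The points for which this happens for infinitely many dyadic $r$ therefore form a set of codimension at least $2(s-\tau')$. Let $\tau'$ decrease to $\tau$. \eop

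\subsection{The order $\gamma$ cannot be improved}

\textbf{Proposition 4:} \emph{for every rule, there is a continuous positive density $P$ on $[0,1]^d$ with the following property. At almost every $w$ which has an active point in $(0,1)^d$, the energy is not differentiable of any order larger than $\gamma$.}

\medskip\noindent
\textit{Proof}: Fix a nonzero continuous function $0\le\varphi\le1$ supported in $(0,1)^d$, and let $\varphi_C$ be its rescaled copy in a dyadic cube $C$. With independent fair signs $\epsilon_C$, put
\[
P=1+\frac12\sum_{j\ge1}j^{-2}\sum_{C\text{ of side }2^{-j}}\epsilon_C\varphi_C\qquad\text{on }[0,1]^d.
\]
This function is continuous and positive. We omit its normalization, which does not affect differentiability.

Fix $w$ with an active point $v_0\in(0,1)^d$, and let $\theta$ be a unit normal to the bisector there. Put $r=2^{-j}$ and $\ell=10\sqrt d\,r$, and fix an integer $m>\gamma+1$, so that $m\ge3$. The $m$-th difference of $E_P$ under translation of all prototypes by $\ell\theta$ is, up to sign,
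\[
\Lambda_j=\int D\,dP,\qquad D(v)=\sum_{i=0}^m(-1)^i\binom mi F\bigl(t(w,v-i\ell\theta)\bigr).
\]
Near $v_0$, $F$ is a quadratic polynomial in $v$ plus $\pm JH(y)$, where $y=\theta\cdot(v-v_0)$. So $D=\pm J$ on the slab $\ell/2<y<\ell$ near $v_0$. There $D$ has constant sign and $|D|\gtrsim r^\kappa$. Consequently, at least $cr^{1-d}$ of the signs enter $\Lambda_j$ with a coefficient of modulus at least $cj^{-2}r^{d+\kappa}$, for some $c>0$.

By \cite{Erdos}, a sum of $N$ random signs with coefficients of modulus at least $a$ falls in a given interval of length $a$ with probability $O(N^{-1/2})$. Conditioning on the other signs, we get
\[
\Pr\bigl(|\Lambda_j|\le j^{-3}r^\gamma\bigr)\lesssim r^{(d-1)/2}\bigl(1+j^{-1}r^{\gamma-d-\kappa}\bigr)=r^{(d-1)/2}+j^{-1}\longrightarrow0 .
\]
So almost surely $|\Lambda_j|>j^{-3}r^\gamma$ for infinitely many $j$. Differentiability of an order $s\in(\gamma,\gamma+1)$ would force $\Lambda_j=o(r^s)$. By Fubini's theorem, almost every choice of signs has the stated property. \eop

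\subsection{The ordinary derivatives fail only in codimension $d-1$}

Let $P$ have a density. By dominated convergence, the energy of a continuous rule is $C^1$ on $\Omega$, with $\nabla_{w_p}E_P=\int\psi_p\,(w_p-v)\,dP$. The next result covers all configurations, regular or not.

\medskip\noindent
\textbf{Theorem 3:} \emph{let $P$ have a bounded density. There is a set $Z\subset\R^{nd}$ of Hausdorff codimension at least $d-1$ outside which the energy of every rule is differentiable, and so is the gradient of the energy of every continuous rule. For the gradient of the K-means energy, the codimension $d-1$ is attained by some bounded density.}

\medskip\noindent
\textit{Proof}: For a pair $p\ne q$, a dyadic cube $C$ and a monomial $v^\alpha$, consider
\begin{equation}\label{half}
\int_CH(t_p-t_q)\,v^\alpha\,dP(v).
\end{equation}
The proof of Theorem 2 applies to this function of two prototypes, with the kernel $\chi H(t_p-t_q)$ and the $L^2$ function $1_Cv^\alpha P$. Taking $s=(d+1)/2$ and $\tau=1$, we see that it is differentiable outside a set of codimension at least $d-1$. Let $Z$ be the union of these countably many sets with the configurations in which two prototypes or two bisectors coincide. The latter have codimension at least $d$, since one prototype is then a smooth function of the others.

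Let $w\notin Z$. The functions under study are integrals against $P$ of a function which is polynomial in $(w,v)$ on each ranking. Split the integral over closed dyadic cubes of small side $\varepsilon$. Near $w$, a cube which meets at most one bisector contributes a combination of constants and functions (\ref{half}), with coefficients polynomial in $w$. This is differentiable at $w$.

Only $O(\varepsilon^{2-d})$ cubes meet both the support of $P$ and two bisectors. Under a variation $\zeta$, the ranking changes only within $O(|\zeta|)$ of a bisector, so the contribution of each of these cubes varies by $O(\varepsilon^{d-1}|\zeta|)$. The total increment is thus $L_\varepsilon\zeta+O(\varepsilon|\zeta|)+o(|\zeta|)$, with $L_\varepsilon$ linear and the $O$ uniform in $\varepsilon$. The maps $L_\varepsilon$ form a Cauchy family as $\varepsilon\to0$, and their limit is the differential.

For the last assertion, take a null set $A\subset(0,1)$ of Hausdorff dimension $1$. Every null set lies in the non-differentiability set of a Lipschitz function $B$ \cite{Zahorski}, and we may arrange $1\le B'\le2$. Let $P$ be proportional to $B'(v_1)$ on $[0,1]^d$. Suppose that $w_1$ and $w_2$ have the bisector $\{v_1=a\}$, with $a\in A$ and $w_{1,1}<a$, and that the other prototypes are far away. These configurations form a set of codimension $d-1$. After a translation by $y$ along the first axis, $\partial E_P/\partial w_{1,1}$ is proportional to
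\[
\int_0^{a+y}(w_{1,1}+y-x)B'(x)\,dx=(w_{1,1}-a)B(a+y)+(\text{a $C^1$ function of }y).
\]
This is not differentiable at $y=0$. \eop

\subsection{What these results mean}

\textbf{Consequence 1}: The order of differentiability at a typical configuration grows with the dimension of the data, with no continuity assumption. For the uniform distribution on any bounded measurable set of positive volume, the K-means energy is almost everywhere differentiable of order $3$ in $\R^3$, and of order $10$ in $\R^{17}$. By Proposition 4, assuming a continuous density would not raise these orders.

\medskip\noindent
\textbf{Consequence 2}: For singular data, the intrinsic dimension replaces $d$. By Theorem 1 and (\ref{riesz}), for $0<a<d$,
\[
E_P\in W_{\loc}^{(a+1)/2+\kappa}(\Omega_0)\iff I_a(P)<\infty .
\]
Let $\dim_cP=\sup\{a\ge0:I_a(P)<\infty\}$ be the lower correlation dimension. If $\dim_cP<d$, then
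\[
\sup\{s:E_P\in W^s_{\loc}(\Omega_0)\}=\frac{\dim_cP+1}{2}+\kappa .
\]

\noindent
\textbf{Consequence 3}: On $\Omega_0$, the Sobolev exponent of the energy depends on the rule and on the number of prototypes only through $\kappa$. Any two rules have the same exponent, or exponents which differ by exactly one.

\section{Consequences for existing rules}

We take the neighborhood functions listed in \cite{LNA}, with fixed graphs and parameters.

\subsection{K-means}

Here $F=\frac12\min_pt_p$, so $\gamma=(d+3)/2$. The non-regular configurations are covered by Theorem 4 below, with $h(0)=1$ and $h(k)=0$ for $k>0$.

\subsection{Self-Organizing Maps}

Here $\psi_p=h(D_{qp})$, where $q$ is the winner and $D$ is the distance in a connected graph. When the winner changes from $q$ to $l$, the jump is
\[
\frac12\sum_p\bigl(h(D_{qp})-h(D_{lp})\bigr)t_p .
\]
It is a multiple of $t_q-t_l$ exactly when $h(D_{qp})=h(D_{lp})$ for all $p\ne q,l$. So $\gamma=(d+1)/2$ whenever the graph is not complete and $h(1)\ne h(2)$.

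\subsection{Neural-Gas}

Here $\psi_p=h(k_p)$, where $k_p\in\{0,\dots,n-1\}$ is the rank of $t_p$ and $h$ is not constant. The rule is continuous, so $\gamma=(d+3)/2$. For this family we can also describe the energy on the whole of $\Omega$.

\medskip\noindent
\textbf{Theorem 4:} \emph{let $s>0$. If $h$ agrees on $\{0,\dots,n-1\}$ with a polynomial of degree at most $2$, then $E_P\in W^s_{\loc}(\Omega)$ if and only if $P\in W^{s-\gamma}$. For any other $h$,}
\[
E_P\in W^s_{\loc}(\Omega)\iff P\in W^{s-\gamma}\ \text{ and }\ s<\frac{d+5}{2}.
\]

\noindent
\textit{Proof}: The condition on $P$ is necessary by Theorem 1. Let $\Delta h(k)=h(k+1)-h(k)$ and $\mathcal M_S(w)=\int\max_{p\in S}t_p\,dP$. The value of rank $k$ is the maximum of $\binom kj$ sets of size $j+1$. Newton's formula $h(k)=\sum_j\binom kj\Delta^jh(0)$ therefore gives
\begin{equation}\label{newton}
2E_P=\sum_{S\ne\emptyset}\Delta^{|S|-1}h(0)\,\mathcal M_S .
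\end{equation}

(i) \emph{Sufficiency.} Let $S=\{1,\dots,m\}$ with $m\ge2$, and let $P\in W^{s-\gamma}$. By (\ref{newton}), it is enough to show that $\mathcal M_S\in W^s_{\loc}(\Omega)$ if $m\le3$ or $s<(d+5)/2$.

Use a product partition of unity in the variables $u_p=w_p-v$. It reduces the problem to the function $\int\Gamma(w_1-v,\dots,w_m-v)\,dP(v)$, where
\[
\Gamma(u)=\max_p|u_p|^2\prod_p\chi_p(u_p)
\]
and the smooth functions $\chi_p$ are supported near distinct points $u_p^0$. The Fourier transform of this function is $\hat\Gamma(\xi)\hat P(\sum_p\xi_p)$. Let $I_R(\xi_0)$ be the integral of $|\hat\Gamma|^2$ over $\{\xi:\sum_p\xi_p=\xi_0,\ R\le\langle\xi\rangle<2R\}$. We must prove
\begin{equation}\label{goal}
\sum_RR^{2s}I_R(\xi_0)\lesssim\langle\xi_0\rangle^{2s-d-3}.
\end{equation}

Let $\varrho_0=\max_p|u_p^0|>0$. Choose a smooth function $\beta(\varrho)$ supported close to $\varrho_0$ and equal to $2\varrho$ near $\varrho_0$. If the supports of the $\chi_p$ are small, then for some constant $c$,
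\[
\Gamma(u)=c\prod_p\chi_p(u_p)-\int\beta(\varrho)\prod_p\chi_p(u_p)1_{|u_p|\le\varrho}\;d\varrho .
\]
The first term is smooth. For the second, let $U_p$ be a small spherical cap about $u_p^0/\varrho_0$ if $|u_p^0|=\varrho_0$, and the empty set otherwise. The divergence theorem and stationary phase \cite[section 7.7]{Hormander} give the classical formula
\[
\int_{|u|\le\varrho}\chi_p(u)e^{-iu\cdot\xi_p}\,du=\sum_\pm e^{\mp i\varrho|\xi_p|}a_p^\pm(\varrho,\xi_p).
\]
Here $a_p^\pm$ and its derivatives in $\varrho$ are $O(\langle\xi_p\rangle^{-(d+1)/2})$, and they decay rapidly where $\pm\xi_p/|\xi_p|\notin U_p$.

Fix a sign for each $p$, and write $\lambda_p=\pm|\xi_p|$ and $\xi_p=\lambda_p\theta_p$. Integrating by parts in $\varrho$, we bound the squared modulus of the corresponding term of $\hat\Gamma$, for every $A$, by
\[
C_A\Bigl\langle\sum_p\lambda_p\Bigr\rangle^{-A}\prod_p\langle\xi_p\rangle^{-d-1}.
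\]
Fix a small $\varepsilon>0$, and call $p$ \emph{large} if $|\xi_p|\ge\varepsilon R$. Up to errors which decay rapidly in $R$, we may assume that $|\sum_p\lambda_p|\le\varepsilon R$ and that $\theta_p\in U_p$ for all large $p$. At least two indices are then large, say $1$ and $2$.

We now use transversality, as in bilinear estimates for the wave equation \cite{KM}. Fix $\xi_3,\dots,\xi_m$, so that $\xi_1$ determines $\xi_2$. The conditions $\theta_1\in U_1$, $\theta_2\in U_2$ and $|\xi_1|\le2R$ confine $\xi_1$ to a convex set. On this set the gradient of $\lambda_1+\lambda_2$ is $\theta_1-\theta_2$, whose component along $u_1^0-u_2^0$ is bounded below. The integral of $\langle\sum_p\lambda_p\rangle^{-A}$ in $\xi_1$ is therefore $O(R^{d-1})$. The factors with $p\ge3$ are integrable, so
\begin{equation}\label{two}
I_R(\xi_0)\lesssim R^{-2(d+1)}R^{d-1}=R^{-d-3}.
\end{equation}

Suppose moreover that $\langle\xi_0\rangle\le\varepsilon R$. Then $|\sum_p\lambda_p(\theta_p,1)|\le2\varepsilon R$ in $\R^{d+1}$. Three distinct points of a sphere are never collinear, so any three or fewer vectors $(\theta_p,1)$ with $\theta_p\in U_p$ are uniformly linearly independent. For small $\varepsilon$, at least four indices must therefore be large. If $m\le3$ this is impossible, and $I_R(\xi_0)$ decays rapidly. Otherwise, each of two further large indices contributes a factor $\int_{|\xi_p|\ge\varepsilon R}\langle\xi_p\rangle^{-d-1}d\xi_p\lesssim R^{-1}$, so that $I_R(\xi_0)\lesssim R^{-d-5}$.

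Finally, $I_R(\xi_0)=0$ unless $R\gtrsim\langle\xi_0\rangle$. Using (\ref{two}) for the boundedly many remaining $R<\langle\xi_0\rangle/\varepsilon$, and the improved bounds for the larger $R$, we obtain (\ref{goal}).

\medskip
(ii) \emph{Saturation.} Suppose that $\Delta^3h(k)\ne0$ for some $0\le k\le n-4$, and that $E_P\in W^{(d+5)/2}_{\loc}(\Omega)$. Mollifying $P$ averages $E_P$ over translations. So we may assume that $P$ is a smooth density, positive at the origin.

Place $w_1,\dots,w_4$, in cyclic order, near the vertices of a large square centered at the origin. Place $k$ other prototypes near the origin and the rest much farther away. On the support of $P$, the first four prototypes then occupy the ranks $k,\dots,k+3$. Apply (\ref{newton}) to them with the weights $h(k+\cdot)$. By (i), as a function of these four prototypes, $2E_P$ is $\Delta^3h(k)\mathcal M_{\{1,2,3,4\}}$ plus a smooth function. Moreover,
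\begin{align*}
\max(t_1,t_2,t_3,t_4)={}&\max(t_1,t_2,t_3)+\max(t_1,t_3,t_4)-\max(t_1,t_3)\\
&-\bigl(\min(t_2,t_4)-\max(t_1,t_3)\bigr)_+ .
\end{align*}
So the non-smooth part is a nonzero multiple of
\[
V=\int\bigl(\min(t_2,t_4)-\max(t_1,t_3)\bigr)_+\,dP .
\]

Let $o$ be the center of the circle through $w_1,w_2,w_3$; it is close to the origin. Write $w_4=o+(1+x_1)e+x'$, where $o+e$ lies on the circle and $x'$ is orthogonal to its plane. By Fubini's theorem, we can fix all the coordinates except $x=(x_1,x')\in\R^{d-1}$ in such a way that $V\in W^{3+(d-1)/2}$ near $x=0$. For $f\in W^{3+(d-1)/2}(\R^{d-1})$, the Cauchy--Schwarz inequality bounds the fourth differences of step $\varepsilon$ by
\[
C\int\min(1,|\varepsilon\xi|^4)\,|\hat f(\xi)|\,d\xi\lesssim\varepsilon^3\|f\|_{W^{3+(d-1)/2}} .
\]
By density of smooth functions, they are $o(\varepsilon^3)$ uniformly. We show that this fails for $V$ on the line $x'=0$.

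Take $o$ as origin, let $y$ be the projection of $v$ on the plane of the circle, and put $\ell_p(y)=|w_p|^2-2w_p\cdot y$. Then $V$ is the integral of the marginal density of $y$ over
\[
\Theta=\{(y,z)\in\R^3:\ \max(\ell_1,\ell_3)\le z\le\min(\ell_2,\ell_4)\}.
\]
The diagonals of the quadrilateral cross, so $aw_1+(1-a)w_3=bw_2+(1-b)w_4$ with $a$ and $b$ near $1/2$. Hence
\[
a(z-\ell_1)+(1-a)(z-\ell_3)+b(\ell_2-z)+(1-b)(\ell_4-z)=(1-b)|e|^2(2x_1+x_1^2).
\]
For $x_1<0$, the set $\Theta$ is therefore empty. The functions $z-\ell_1$, $z-\ell_3$ and $\ell_2-z$ are affine coordinates on $\R^3$. So for $x_1>0$, $\Theta$ is a tetrahedron which shrinks to $(0,|e|^2)$, with volume asymptotic to a positive multiple of $x_1^3$. Thus $V=(c+o(1))(x_1)_+^3$ with $c>0$. Its fourth difference at the points $-3\varepsilon,\dots,\varepsilon$ is asymptotic to $c\varepsilon^3$, a contradiction. \eop

Part (ii) also shows that for $n\ge4$ the K-means energy is not $C^3$ on $\Omega$, whatever the smooth compactly supported density. The same holds for the Neural-Gas with the usual weights $h(k)=e^{-k/\sigma}$. In contrast, the decreasing weights $h(k)=(1-k/n)^2$ give an energy which is $C^\infty$ on $\Omega$ for all such densities.

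\subsection{Recruiting rules}

In the recruiting Neural-Gas, $\psi_p=\epsilon_qh(k_p)$, where $q$ is the winner and $h>0$. On a wall where the winner changes from $q$ to $l$, the jump equals $\frac12(\epsilon_q-\epsilon_l)\sum_ph(k_p)t_p$. So $\gamma=(d+1)/2$ unless all the factors $\epsilon_q$ are equal. An arbitrarily weak recruitment costs one full derivative.

In the recruiting SOM, $\psi_p=e^{-D_{qp}/\sigma_q}$. On the same wall, the coefficient of $t_q=t_l$ in the jump is $\frac12(e^{-D_{ql}/\sigma_q}-e^{-D_{ql}/\sigma_l})$. So $\gamma=(d+1)/2$ as soon as two widths differ.

\section{Conclusion}

For rules based on the ranking of the distances, the energy at regular configurations is exactly $(d+1)/2$ or $(d+3)/2$ derivatives smoother than the data distribution. For square integrable densities, this is also the optimal order of its Taylor expansions almost everywhere. For the K-means and the Neural-Gas, allowing all configurations of distinct prototypes adds a single restriction, which comes from four prototypes on a circle.

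These results concern the energy function and do not address the convergence of the adaptation rules. They leave two questions open:
\begin{itemize}
\item Theorem 2 allows a null set of exceptions. For which distributions do the minimizers of the energy avoid it?
\item What replaces the threshold $(d+5)/2$ of Theorem 4 for the SOM and the other discontinuous rules?
\end{itemize}

\end{document}
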